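# Change Detection without a Shared Secret: Reversible Sketches and Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Reversible sketches find heavy changes by adding and subtracting summaries recorded at different routers and times. They resist attackers by keeping their hash functions secret. Together, these features force all recorders to hold the same secret. We study the memory needed when each of the $s$ recorders in a query draws its own.

Matching the $\ell_1$ and $\ell_2$ guarantees of a $k$-ary sketch then takes $k^{2-1/s}$ bits per recorder instead of $k$, up to logarithmic factors. The lower bound covers all one-pass recorders, linear or not, provided that there are at least $k^2$ keys and that traffic volumes can be a large polynomial in $k$.

If only the $\ell_1$ guarantee is required, $\tilde O(k^{2s/(s+1)})$ bits suffice, which is $\tilde O(k^{4/3})$ for two time intervals. This exponent is optimal among real-valued linear sketches that spread their weight evenly over the keys. For arbitrary recorders we prove the exponent $2(s-1)/s$. Our constructions recover the keys in time polynomial in $k$, $s$ and the key length.

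## I. Introduction

A network monitor typically keeps one small summary per router and time interval. An operator later asks which flows changed between two intervals, or between two groups of links. The reversible sketch of Schweller *et al.* [1], built on the $k$-ary sketch [2], answers such aggregate queries and names the keys responsible. It also defends against attackers who try to raise false alarms, by passing every key through a random mangling function unknown to them.

Aggregation and secrecy pull in opposite directions. Counters can be added only if they were hashed identically, so all sketches that may ever be combined must use one secret. An attacker who obtains it from a single router, or from a single archived interval, can aim traffic at all the others. When the queries are not known in advance, the natural remedy is to let every recording draw an independent secret. A leak then affects only the queries that involve that recording.

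The two extremes are understood. With a shared secret, $\tilde O(k)$ bits estimate every change to within a $1/k$ fraction of the total change. With no secret, linear sketches need $\tilde\Theta(k^2)$ counters [3], [4]. We ask the following questions.

- Do independent secrets give any advantage over having none?
- How does the memory grow with the number $s$ of sketches combined?
- Can nonlinear recording avoid this cost?

Our contributions are as follows. Section II gives the precise hypotheses.

- We design a reversible linear sketch for independent secrets. It matches both guarantees of the $k$-ary sketch in $\tilde O(k^{2-1/s})$ bits, and the $\ell_1$ guarantee used in [1] in $\tilde O(k^{2s/(s+1)})$ bits.
- We prove that the first bound is optimal, up to logarithmic factors, for *every* one-pass recorder on a polynomially large key space and traffic volume. The same holds along a tradeoff that connects the two bounds.
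- For the $\ell_1$ guarantee alone, we prove the second bound optimal among *balanced* real-valued linear sketches. For arbitrary recorders a gap remains: our lower bound for $s+1$ recorders has the exponent of our upper bound for $s$.

Section II formulates the problem. Sections III and IV describe recording and detection, and Section V proves the lower bounds. Section VI discusses related work, and Section VII concludes.

## II. Overview

### A. Data Stream Model

There are $n=2^\ell$ keys and $s\ge2$ recorders. Recorder $i$ sees at most $N$ items $(x,u)$, where $x\in[n]$ and $u\in\{0,\dots,N\}$. Its signal $U_i[x]$ is the total value of the items with key $x$. An aggregate query concerns the *change*
$$v=\sum_{i=1}^s c_iU_i,$$
where the signs $c_i=\pm1$ are fixed and not all equal. Comparing two intervals is the case $s=2$.

Unmarked norms are Euclidean, $\log$ is binary, and $\tilde O$ hides powers of $\log n$. We write $\Pi_V$ for orthogonal projection onto $V$, and TV for total variation distance.

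### B. Problem Formulation

The change has a benign part, which ignores the monitor, and a part chosen by an attacker.

**The Independent Secrets Problem** (integer $k$, real $m\ge0$)

1. A tolerance $\tau>0$ and a benign change $g$ with $\|g\|\le\tau\sqrt m$ are fixed.
2. A public random seed $\pi$ is announced.
3. The attacker, knowing $g$ and $\pi$, chooses the streams. The only restriction is that $a=v-g$ satisfies $\|a\|_1\le k\tau$.
4. Each recorder draws an independent secret and reads its stream once, using $d$ bits of memory.
5. The detector receives $\tau$, $\pi$, the secrets and the final memories. It succeeds if it outputs $\hat v$ with $\|\hat v-v\|_\infty\le\tau$.

The success probability is over $\pi$ and the secrets, and must hold for every $\tau$, $g$ and attacker. The lower bounds do not charge for storing seeds or secrets.

Two cases matter most. With a shared secret, a $k$-ary sketch with $O(k)$ buckets per table solves the case $m=k$, by its $\ell_1$ bound [1] and its variance bound [2]. The case $m=0$ is the $\ell_1$ guarantee alone. Given a bound $D$ on the total change $\|v\|_1$, it asks for error $D/k$. This separates changes above $(\phi+1/k)D$ from those below $(\phi-1/k)D$.

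### C. Main Results

*Theorem 1:* Let $0\le m\le k\le n$, $s\le n$ and $N\le n^{O(1)}$. Put $m'=\max(m,k^{2/(s+1)})$. The problem is solved with probability $1-O(1/n)$ by linear sketches of
$$\tilde O\big(k^{2-2/s}\,m'^{\,1/s}\big)$$
bits each. The detector lists the nonzero entries of $\hat v$ in time $\mathrm{poly}(k,s,\log n)$.

*Theorem 2:* Let $k$ be sufficiently large, $n\ge k^2$, $N\ge k^{13}$ and $1\le m\le k^2$. Every scheme that succeeds with probability $0.9$ has
$$d=\Omega\big(k^{2-2/s}\,m^{1/s}/\log^2k\big).$$
The bound for $m=1$ also holds when $m=0$.

The two theorems match for all $k^{2/(s+1)}\le m\le k$. Below this range our construction stops improving, and the next theorem shows that a broad class of sketches must stop there too.

In a *real linear scheme*, the signals are arbitrary nonnegative real vectors. Recorder $i$ stores $A_iU_i$, where $A_i$ has at most $d$ rows and depends on $\pi$ and on that recorder's secret. Let $V_1$ be the row space of $A_1$. The average of $\|\Pi_{V_1}e_x\|^2$ over keys is at most $d/n$. We call the scheme *balanced* if, with probability at least $0.99$, the maximum is at most $2d/n$.

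*Theorem 3:* Let $m=0$, let $k$ be sufficiently large, and let $n\ge k^2$. A balanced real linear scheme that succeeds with probability $0.9$ has $d=\Omega(k^{2s/(s+1)}/\log^2n)$ rows. The scheme of Theorem 1, with real counters, is balanced when $n\ge k^7$.

TABLE I. Memory per recorder, up to logarithmic factors, under the hypotheses above

| Guarantee | Recorders | $s=2$ | General $s$ |
|---|---|---|---|
| $m=k$ | arbitrary | $k^{3/2}$ | $k^{2-1/s}$ |
| $m=0$ | balanced linear | $k^{4/3}$ | $k^{2-2/(s+1)}$ |
| $m=0$ | arbitrary | between $k$ and $k^{4/3}$ | between $k^{2-2/s}$ and $k^{2-2/(s+1)}$ |

## III. Streaming Data Recording

Increasing $m$ only makes the problem harder. In Sections III and IV we therefore assume $k^{2/(s+1)}\le m\le k$.

### A. Reversible Tables

We combine random signs [5] with the bit counters of deltoids [6]. Let $\chi_0(x)=1$, and let $\chi_\beta(x)=(-1)^{x_\beta}$ for the bits $\beta=1,\dots,\ell$ of $x$. A table $T$ with $b$ buckets has functions $h:[n]\to[b]$ and $\xi:[n]\to\{\pm1\}$. Applied to a vector $v$, it has the counters
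$$T[u][\beta]=\sum_{x:\,h(x)=u}\xi(x)\chi_\beta(x)v_x .$$
Let $\nu_T^\beta(x,v)$ be the contribution of keys other than $x$ to $T[h(x)][\beta]$. The *noise* of $x$ is $\nu_T(x,v)=\max_\beta|\nu_T^\beta(x,v)|$. The *estimate* $\xi(x)T[h(x)][0]$ differs from $v_x$ by at most the noise.

Bucket $u$ *names* the key whose bit $\beta$ is zero exactly when $T[u][\beta]$ and $T[u][0]$ have the same sign. If $|v_x|>\nu_T(x,v)$, then $x$ is named.

Tables are drawn independently from $\pi$. In each one, the values $(h(x),\xi(x))$ are uniform and at least pairwise independent. Hence, for a fixed vector $y$,
$$\mathbb E\,\nu_T^\beta(x,y)^2\le\|y\|^2/b. \tag{1}$$

### B. The Pool and the Levels

Recorders can agree on tables by sampling them from a public pool and relying on the birthday paradox. With tables of about $m$ buckets, we need a pool of about $k^2/m$ tables. Each recorder then stores about $m(k^2/m)^{1-1/s}$ counters. Small tables are thus cheaper, but an attack can overload them when $m<k$. We add a second, fully public structure that removes enough of the attack first.

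*Levels.* Let $t$ be the least power of 4 with $t\ge k^2/m$. For $j=1,4,16,\dots,t$, level $j$ has $H_j=320\ell\sqrt{t/j}$ tables with $2j$-wise independent functions. Their number of buckets $b_j$ is the least power of 2 that is at least $640\ell\sqrt{jt}$. There are $O(\ell)$ levels, and every recorder keeps all of them. Put
$$\delta_j=k\tau/\sqrt{jt}.$$

*Pool.* The pool has $P=\lceil C_1\ell^4k^2/m\rceil$ tables. Their number of buckets $b$ is the least power of 2 that is at least $C_1\ell^3m$. Each recorder secretly keeps each pool table, independently, with probability $\rho=(C_2\ell/P)^{1/s}$. It gives up if it draws more than $2\rho P$ tables. Here $C_1\ge C_2$ are large constants.

## IV. Reverse Hashing

### A. Algorithm

Call a pool table *common* if all $s$ recorders kept it. By linearity, the detector can compute the counters of $v$ in every level table and every common table.

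DETECT

1. Let $\mathcal C$ be the set of keys named by the level tables. For $x\in\mathcal C$, let $I_j(x)$ be the closed interval of radius $\delta_j$ around the median estimate of $x$ at level $j$.
2. For $x\in\mathcal C$, take the last nonempty set in the sequence $I_1,\ I_1\cap I_4,\ I_1\cap I_4\cap I_{16},\dots$. Let $v'_x$ be its point closest to zero. Set $v'_x=0$ outside $\mathcal C$.
3. Subtract $v'$ from the common tables.
4. For each key that these tables now name, let $\hat v_x$ be $v'_x$ plus its median estimate in them. For all other keys let $\hat v_x=v'_x$.

### B. Analysis of the Levels

Call $x$ *bad at level $j$* if $\nu_T(x,v)>\delta_j$ in at least half of that level's tables.

*Lemma 1:* With probability $1-O(1/n)$ over $\pi$, every attack leaves fewer than $j$ keys bad at level $j$, for every $j$.

*Proof:* By (1) and $t<4k^2/m$, the event $\nu_T(x,g)>\delta_j/2$ has probability at most $1/20$. By Hoeffding's inequality and a union bound, we may assume that it occurs in at most $H_j/5$ tables for each key and level.

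For a set $J$ of at most $2j$ keys, define $\mathrm{loss}(J)=\sum_T(|J|-|h_T(J)|)$, summing over the tables of level $j$. Expose the $H_j|J|$ hash values one at a time. Each repeats an earlier value in its table with conditional probability at most $2j/b_j\le1/H_j$. Therefore
$$\Pr[\mathrm{loss}(J)\ge5\ell|J|]\le\left(\frac e{5\ell}\right)^{5\ell|J|}\le n^{-5|J|}.$$
So we may assume $\mathrm{loss}(J)\le5\ell|J|$ for all such $J$.

Suppose some attack $a$ produces a set $J$ of $j$ bad keys. Each has $\nu_T(x,a)>\delta_j/2$ in more than $H_j/4$ tables. Enlarge $J$ by repeatedly adding a key that collides with the current set in more than $10\ell$ tables. After $j$ additions the loss would exceed $10\ell j$, which is impossible. The process thus stops at a set $J'$ of size less than $2j$.

At most $2\,\mathrm{loss}(J')\le20\ell j$ pairs $(x,T)$ with $x\in J$ have $x$ sharing its bucket with another key of $J'$. Discard them. At least $j(H_j/4-20\ell)\ge60\ell\sqrt{jt}$ pairs with $\nu_T(x,a)>\delta_j/2$ remain, and their total noise exceeds $30\ell k\tau$.

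All of this noise comes from keys outside $J'$, and each such key contributes to at most $10\ell$ of the pairs. The total is therefore at most $10\ell\|a\|_1\le10\ell k\tau$, a contradiction. ■

*Lemma 2:* Under the conclusion of Lemma 1, $a-v'$ lies in
$$\mathcal K=\{y:\ \|y\|\le C_0\tau\sqrt{\ell m},\ \ \|y\|_1\le C_0k\tau\ell^2\}$$
for an absolute constant $C_0$.

*Proof:* If $x$ is not bad at any level up to $j$, then $|v_x-v'_x|\le2\delta_j$. Indeed, for $x\in\mathcal C$ both numbers lie in $I_j(x)$. For $x\notin\mathcal C$ we have $|v_x|\le\delta_j$, since otherwise $x$ would be named.

No key is bad at level 1. Fewer than $j$ keys first become bad at level $j$, and each has error at most $2\delta_{j/4}=4\delta_j$. Together they contribute at most $16m\tau^2$ to $\|v-v'\|^2$.

If $x$ is never bad, then $v'_x$ lies between $0$ and $v_x$. These keys contribute at most
$$\sum_x\min(|v_x|,2\delta_t)^2\le2\|g\|^2+4\delta_t\|a\|_1\le6m\tau^2 .$$
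Since $a-v'=(v-v')-g$, the Euclidean bound follows. The $\ell_1$ bound follows from $|\mathcal C|=O(t\ell^3)$ and
$$\|a-v'\|_1\le\|a\|_1+\sqrt{|\mathcal C|}\,\|a-v'\|.\qquad ■$$

### C. Analysis of the Pool

*Lemma 3:* With probability $1-O(1/n)$ over $\pi$, for every key $x$ and every $y\in\mathcal K$, at least 90% of the pool tables have $\nu_T(x,g+y)\le\tau$.

*Proof:* By (1) and Hoeffding's inequality, we may assume that each key has $\nu_T(x,g)>\tau/2$ in at most 5% of the pool. Fix $x$ and $\beta$, and put
$$Z=\sup_{y\in\mathcal K}\frac1P\sum_T\min\big(1,\,2|\nu^\beta_T(x,y)|/\tau\big).$$
For fixed $y$, (1) bounds the mean of each term by $2C_0\sqrt{\ell m/b}$. Let $\varepsilon_T$ be independent random signs. Symmetrization, the contraction principle [7] and the $\ell_1$ bound on $\mathcal K$ give
$$\mathbb EZ\le2C_0\sqrt{\ell m/b}+O(k\ell^2)\;\mathbb E\max_{z\ne x}\Big|\frac1P\sum_T\varepsilon_T\,\xi_T(z)\,\mathbf 1[h_T(z)=h_T(x)]\Big| .$$
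The summands are independent, centered and bounded by 1, with variance $1/b$. By Bernstein's inequality, the expected maximum is $O(\sqrt{\ell/(Pb)}+\ell/P)$. Using $m\le k$, we obtain $\mathbb EZ=O(1/(\ell\sqrt{C_1}))$.

Changing one table changes $Z$ by at most $1/P$. For large $C_1$, McDiarmid's inequality gives $Z\le1/(20(\ell+1))$ except with probability $n^{-3}$. Take a union bound over $x$ and $\beta$, and sum over $\beta$. This shows that $\nu_T(x,y)>\tau/2$ in at most 5% of the pool. ■

*Proof of Theorem 1:* Fix a seed $\pi$ satisfying Lemmas 1 and 3, and fix the streams. The residual $v-v'=g+(a-v')$ does not depend on the secrets. By Lemmas 2 and 3, each key has residual noise at most $\tau$ in 90% of the pool.

Each table is common with probability $C_2\ell/P$, independently of the others. By Chernoff bounds, with probability $1-O(1/n)$ no recorder gives up, and every key has noise at most $\tau$ in a strict majority of the common tables. A key named in step 4 then gets error at most $\tau$. A key that is not named already has $|v_x-v'_x|\le\tau$.

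The sampled tables take $\tilde O(mP^{1-1/s})=\tilde O(k^{2-2/s}m^{1/s})$ bits. The levels and all hash descriptions take $\tilde O(k^2/m)$ bits, which is no larger because $m\ge k^{2/(s+1)}$. Each bucket names one key, so the running time is as claimed. ■

## V. Lower Bounds

We first show that a recorder with little memory is nearly blind outside a small subspace. We then show that what independent subspaces have in common is almost contained in one fixed subspace. The attacker can compute that subspace and avoid it.

### A. Blind Directions of One Recorder

In this subsection only $p$ of the keys are used.

*Lemma 4:* For $0<\eta<1/2$ there are integers $Q=O(p^{3/2}/\eta)$ and $L=O(p\log^2(p/\eta))$ with the following property. Draw $Y_1,\dots,Y_L$ independently and uniformly from $[0,Q)^p$. Feed the blocks $\lfloor Y_1\rfloor,\dots,\lfloor Y_L\rfloor$, of $p$ items each, to a $d$-bit recorder. Let the *transcript* $\Gamma$ consist of its secret and its memory after each block.

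Then there is a subspace $V=V(\Gamma)$ with $\mathbb E\dim V\le3(d+1)$ such that, conditioned on $\Gamma$, the sum $Y=\sum_jY_j$ satisfies
$$\mathrm{TV}(Y,Y+u)\le2\eta\|u\|\qquad\text{for all }u\perp V .$$

*Proof:* Given $\Gamma$, the $Y_j$ are independent. Each is uniform on a union of unit cubes, of relative volume $\alpha_j$. The memory has at most $2^d$ states, so $\mathbb E\ln(1/\alpha_j)\le d\ln2$. Let $\varphi_j$ be the conditional characteristic function of $Y_j$, and put
$$S=\Big\{\theta\in\mathbb R^p:\ \frac1L\sum_j|\varphi_j(\theta)|\ge\frac12\Big\}.$$
Choose a maximal sequence $\theta_1,\dots,\theta_J\in S$ in which each term has distance at least $\eta$ from the span of the earlier ones. Let $V$ be its span. Every point of $S$ is within $\eta$ of $V$.

*Dimension.* Let $\theta_i^*$ be the Gram–Schmidt vectors. Put $\zeta=\sum_it_i\theta_i^*/\|\theta_i^*\|^2$, with the $t_i$ independent and uniform in $[0,2\pi)$. Then $\|\zeta\|\le\Delta:=2\pi\sqrt p/\eta$. Set $Q=\lceil4p\Delta\rceil$, and let $Y'$ be independent and uniform on $[-\Delta,Q+\Delta)^p$.

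On $[0,Q)^p$, the density of $Y'+\zeta$ is at least half the uniform density. Moreover, $\langle\theta_i,Y'+\zeta\rangle$ equals $t_i$ plus a function of $Y',t_1,\dots,t_{i-1}$. These phases are therefore independent and uniform modulo $2\pi$.

Let $f_j(y)=\sum_i\cos(\langle\theta_i,y\rangle-\arg\varphi_j(\theta_i))$. Since $\mathbb Ee^{\cos t_1}\le e^{1/4}$, the mean of $e^{f_j}$ on $[0,Q)^p$ is at most $2e^{J/4}$. Jensen's inequality gives
$$\sum_i|\varphi_j(\theta_i)|=\mathbb E[f_j(Y_j)\mid\Gamma]\le\ln(2/\alpha_j)+J/4 .$$
Averaged over $j$, the left side is at least $J/2$. Hence $\mathbb EJ\le4(d+1)\ln2\le3(d+1)$.

*Smoothness.* Put $h=\lceil p\log(2LQ)\rceil$. We can choose $L$ of the stated order with $L\ge2h\log(2\sqrt p/\eta)$, and in particular $L\ge4h$. Let $\varphi=\prod_j\varphi_j$ and $\psi(\theta)=\prod_x\min(1,2/|\theta_x|)$. Each $Y_j$ is uniform on a union of unit cubes, so $|\varphi_j|\le\psi$. Thus the density $F$ of $Y$ is $h$ times continuously differentiable.

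Let $u\perp V$ be a unit vector. On $S$ we have $|\langle\theta,u\rangle|\le\eta$. Off $S$, the AM–GM inequality gives $|\varphi|\le2^{-L}$, and so $|\varphi|\le2^{-L/2}\psi^{L/2}$. Also $|\langle\theta,u\rangle|\psi(\theta)\le2\sqrt p$ everywhere. In both cases we conclude that
$$|\langle\theta,u\rangle|^h\,|\varphi(\theta)|\le\eta^h\psi(\theta).$$
Since $\int\psi^2=8^p$, Plancherel's theorem gives $\|\partial_u^hF\|_{L^2}\le\eta^h2^{p/2}$. As $F$ is supported in $[0,LQ]^p$,
$$\|\partial_u^hF\|_{L^1}\le\eta^h(2LQ)^{p/2}\le(2\eta)^h .$$

For a measurable $f$ with $|f|\le1$, let $\Phi(z)=\mathbb E[f(Y+zu)\mid\Gamma]$. Then $|\Phi|\le1$ and $|\Phi^{(h)}|\le(2\eta)^h$. Kolmogorov's inequality [8] states that, on the real line,
$$\|\Phi'\|_\infty\le\tfrac\pi2\,\|\Phi\|_\infty^{1-1/h}\,\|\Phi^{(h)}\|_\infty^{1/h}.$$
Hence $|\Phi'|\le4\eta$, which proves the claim. ■

### B. What Independent Subspaces Share

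Let $V_1,\dots,V_s$ be independent random subspaces of $\mathbb R^p$ with $\mathbb E\dim V_i\le d_0$. For $\Lambda\ge1$ define
$$\epsilon(f)=\max\big(\|f\|/\Lambda,\ \max_i\mathrm{dist}(f,V_i)\big).$$

*Lemma 5:* Let $B>0$, $d_1=d_0\log(2\Lambda)$ and $r=d_1^s/B^{s-1}$. There are a fixed subspace $W$ and a subspace $R$ depending on $V_1,\dots,V_s$ such that $\dim W\le3sB$, $\mathbb E\dim R\le3r$, and
$$\mathrm{dist}(f,W+R)\le3\cdot2^s\,\epsilon(f)\qquad\text{for all }f .$$

*Proof:* We construct $W_i$ from auxiliary randomness that is independent of $V_1,\dots,V_s$. We construct $R_i$ from this randomness and $V_1,\dots,V_i$. With $r_i=d_1^i/B^{i-1}$, they will satisfy
$$\mathbb E\dim W_i\le(i-1)B,\qquad \mathbb E\dim R_i\le r_i,$$
$$\mathrm{dist}(f,W_i+R_i)\le(3\cdot2^i-5)\,\epsilon(f).$$
Markov's inequality then lets us fix the auxiliary randomness at $i=s$. Start with $W_1=0$ and $R_1=V_1$.

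For the inductive step, let $V=V_{i+1}$. For a subspace $X$, consider the quadratic form
$$q_X(f)=\|f\|^2+\Lambda^2\,\mathrm{dist}(f,X)^2\qquad(f\in V).$$
Its potential $\Psi(X)=\frac12\log\det q_X$ lies between $0$ and $\dim V\cdot\log(2\Lambda)$.

Let $J=\lceil B/r_i\rceil$. Generate copies $R^{(1)},\dots,R^{(J)}$ of $R_i$, using the same auxiliary randomness but fresh copies of $V_1,\dots,V_i$. Put $X_j=W_i+R^{(1)}+\dots+R^{(j)}$. By telescoping, some $0\le j<J$ has
$$\mathbb E[\Psi(X_j)-\Psi(X_{j+1})]\le d_1/J\le r_{i+1}.$$
Set $W_{i+1}=X_j$, whose expected dimension is at most $iB$. Write $X=X_j$ and $X'=X_j+R_i$. Then $(V,X,X')$ has the same distribution as $(V,X_j,X_{j+1})$.

Take a basis of $V$ that is orthonormal for $q_{X'}$ and diagonalizes $q_X$. All diagonal entries are at least 1. Let $R_{i+1}$ be spanned by the basis vectors whose entry exceeds 4. Then $\dim R_{i+1}\le\Psi(X)-\Psi(X')$, which gives the required expectation.

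Given $f$, let $f'=\Pi_Vf$. Obtain $f''$ by deleting from $f'$ its components along the basis vectors of $R_{i+1}$. Then
$$\Lambda^2\,\mathrm{dist}(f',X+R_{i+1})^2\le q_X(f'')\le4q_{X'}(f').$$
Since $\|f-f'\|\le\epsilon(f)$ and $X'\supseteq W_i+R_i$, we get
$$\mathrm{dist}(f,W_{i+1}+R_{i+1})\le5\epsilon(f)+2\,\mathrm{dist}(f,W_i+R_i).$$
This completes the induction. ■

*Lemma 6:* Let $k\ge50$ and $p\ge k^2$. Put
$$\Lambda=2^sp,\qquad r=\big(d_0\log(2\Lambda)\big)^s\,(1200s/k^2)^{s-1}.$$
There are a fixed key $x^*$ and a fixed vector $w$ with $w_{x^*}\ge1/2$ and $\|w\|_1\le k/10$. This vector has a decomposition $w=w_0+\sum_iu_i$, depending on $V_1,\dots,V_s$, in which $u_i\perp V_i$, $\|u_i\|\le\Lambda$, $\|w_0\|\le1$ and
$$\mathbb E\|w_0\|\le\sqrt{6r/p}+3/p .$$

*Proof:* Apply Lemma 5 with $B=k^2/(1200s)$, and let $R'=(W+R)\cap W^\perp$. We have
$$\sum_x\|\Pi_We_x\|^2\le k^2/400,\qquad\sum_x\mathbb E\|\Pi_{R'}e_x\|^2\le3r.$$
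At least half of the keys have $\|\Pi_We_x\|^2\le k^2/(200p)$. One of these, $x^*$, also has $\mathbb E\|\Pi_{R'}e_{x^*}\|^2\le6r/p$. Put $w=e_{x^*}-\Pi_We_{x^*}$. Then $w_{x^*}\ge1/2$, $\|w\|\le1$, and $\|w\|_1\le1+k/\sqrt{200}\le k/10$.

Define
$$w_0=\Big(I+\Lambda^2\sum_i\Pi_{V_i^\perp}\Big)^{-1}w,\qquad u_i=\Lambda^2\,\Pi_{V_i^\perp}w_0 .$$
These vectors sum to $w$. Define $\mathcal E>0$ by
$$\mathcal E^2=\langle w_0,w\rangle=\|w_0\|^2+\Lambda^2\sum_i\mathrm{dist}(w_0,V_i)^2 .$$
Then $\|w_0\|\le\mathcal E$, $\|u_i\|\le\Lambda\mathcal E$ and $\epsilon(w_0)\le\mathcal E/\Lambda$. Also $\mathcal E^2\le\|w_0\|\le\mathcal E$, so $\mathcal E\le1$. Finally, $\Pi_{W+R}w=\Pi_{R'}e_{x^*}$, and hence
$$\mathcal E^2\le\|w_0\|\,\|\Pi_{R'}e_{x^*}\|+\mathrm{dist}(w_0,W+R)\le\mathcal E\big(\|\Pi_{R'}e_{x^*}\|+3/p\big).$$
Divide by $\mathcal E$ and take expectations. ■

### C. Arbitrary Recorders

*Proof of Theorem 2:* We may assume $s\le\log k$. Otherwise, send traffic to only $\lfloor\log k\rfloor$ recorders, including both signs. The resulting bound is $\Omega(k^2/\log^2k)$, which suffices.

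Use $p=k^2$ keys, and set
$$\tau=k^4,\qquad\Lambda=2^sp\le k^3,\qquad\eta=\frac1{200s\tau\Lambda},\qquad\gamma=\frac{\tau\sqrt m}{100k}.$$
Lemma 4 gives $Q=O(k^{10}\log k)$ and $L=O(k^2\log^2k)$. In particular, $sL+1\le\gamma$.

*The traffic.* Draw independent blocks $Y_{i,1},\dots,Y_{i,L}$ for each recorder $i$, as in Lemma 4. Independently, draw a centered Gaussian vector $G$ with covariance $\gamma^2I$. With braces denoting fractional parts, let
$$g=\Big\lfloor G-\sum_{i,j}c_i\{Y_{i,j}\}\Big\rfloor .$$
This vector is independent of the public seed, and $\mathbb Eg_x^2\le4\gamma^2$. So $\|g\|\le\tau\sqrt m/5$ except with probability $0.01$. For any fixed key, $|g_x|<\tau$ except with probability $0.001$.

Once the public seed is fixed, the transcripts are independent. Lemma 4 gives independent subspaces $V_i$ with $d_0=3(d+1)$. Lemma 6 then gives $w$ and $x^*$, which depend only on the public seed. Let $a$ be $8\tau w$ rounded toward zero. Then
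$$a_{x^*}\ge4\tau,\qquad\|a\|_1\le0.8k\tau,\qquad\|a-8\tau w\|\le k.$$

We compare two experiments, indexed by $\sigma\in\{0,1\}$. Each recorder first receives its blocks $\lfloor Y_{i,j}\rfloor$. Put
$$Z_\sigma=g+\sigma a-\sum_{i,j}c_i\lfloor Y_{i,j}\rfloor=\Big\lfloor G+\sigma a-\sum_{i,j}c_iY_{i,j}\Big\rfloor .$$
Append the positive part of $Z_\sigma$ to a stream with $c_i=1$, and its negative part to a stream with $c_i=-1$. The change is then $v=g+\sigma a$.

When $\|g\|\le\tau\sqrt m/5$, all values and stream lengths are at most $k^{13}$, so the instance is legal. If moreover $m=1$, then $\|v\|_1\le k\|g\|+0.8k\tau\le k\tau$. In that case the instance is legal for $m=0$ as well.

*A correct detector separates the experiments.* The test $\hat v_{x^*}\ge2\tau$ identifies $\sigma$ with error at most $0.111$ in each experiment. So the detector's two views have TV distance at least $0.77$.

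*Small recorders cannot.* Condition on the public seed and the transcripts. The view is now a function of $Z_\sigma$. Write
$$a=(a-8\tau w+8\tau w_0)+\sum_i8\tau u_i .$$
Absorb the first term into $G$, and each $8\tau u_i$ into the sum of recorder $i$'s blocks. Shifting $G$ by $y$ costs at most $\|y\|/(2\gamma)$ in TV distance. By Lemma 4, the distance between the views is at most
$$\frac{k+8\tau\|w_0\|}{2\gamma}+16s\eta\tau\Lambda\le0.1+\frac{400k}{\sqrt m}\,\|w_0\| .$$

Thus $\mathbb E\|w_0\|\ge\sqrt m/(700k)$, and Lemma 6 gives $r=\Omega(m)$. Taking $s$-th roots in the definition of $r$,
$$(d+1)\log k=\Omega\big((k^2/s)^{1-1/s}\,m^{1/s}\big).$$
Since $s\le\log k$, the theorem follows. ■

### D. Balanced Linear Sketches

When $m=0$, there is no benign traffic to hide behind. Against a balanced sketch, the attacker can imitate it with a few random keys.

*Proof of Theorem 3:* As before, assume $s\le\log k$. Let $K=\lceil16d\ln(100d)\rceil$. If $K>k^2$ we are done, so assume $K\le k^2$. For each public seed, apply Lemma 6 with $p=n$ to the row spaces $V_i$ of the $A_i$.

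Let $M$ be an $n\times K$ matrix whose columns are independent uniform standard basis vectors. Put $G=\gamma M\zeta$, where $\zeta\in\mathbb R^K$ is standard Gaussian and $\gamma=k\tau/(500K)$. Then $\|G\|_1\le k\tau/5$ except with probability $0.01$, and $|G_{x^*}|<\tau$ except with probability $0.001$.

Give recorder $i$ an independent uniform vector $Y_i\in[0,Q)^n$. Distribute $Z_\sigma=G+8\sigma\tau w-\sum_ic_iY_i$ as in the previous proof. The change $G+8\sigma\tau w$ is a legal attack whenever $\|G\|_1\le k\tau/5$. So the two views again have TV distance at least $0.77$.

We use the matrix Chernoff bound [9]. It concerns a sum of independent positive semidefinite matrices, each of norm at most $\lambda$, on a space of dimension at most $d$. If the sum has mean $\mu I$, then its least eigenvalue is below $\mu/2$ with probability at most $de^{-\mu/(8\lambda)}$.

Apply this on $V_1$ with $\mu=K/n$ and $\lambda=2d/n$. Except with probability $0.02$, which includes the failure of balance,
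$$\Pi_{V_1}MM^{\mathsf T}\Pi_{V_1}\succeq\frac K{2n}\,\Pi_{V_1}.$$
In that event there is a vector $y$ with $w_0-My\perp V_1$ and $\|y\|\le\sqrt{2n/K}\,\|w_0\|$. Hence $w$ equals $My$ plus one vector from each $\ker A_i$, with norms bounded independently of $Q$.

The view is a function of the seeds, the vectors $A_iY_i$, and $Z_\sigma$. The kernel vectors can be absorbed into the $Y_i$ at a cost that vanishes as $Q\to\infty$. Absorbing $8\tau My$ into $G$ costs at most $4\tau\|y\|/\gamma$. Consequently
$$\frac{2000\sqrt{2nK}}k\,\mathbb E\|w_0\|\ge0.7 .$$
Lemma 6 now gives $rK=\Omega(k^2)$. Substituting for $r$ and $K$ yields $d=\Omega((k/\log n)^{2s/(s+1)})$.

It remains to check that our scheme is balanced. The levels and the whole pool have $d^*=\tilde O(k^2)$ rows. Scale each row of a $b$-bucket table by $\sqrt{b/n}$. The Gram matrix of these rows has mean $I$. By pairwise independence, each entry has variance at most $d^*/n$.

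The expected squared Frobenius distance from $I$ is thus at most $(d^*)^3/n$, which is $o(1)$ for $n\ge k^7$. With probability $1-o(1)$, every principal submatrix therefore has least eigenvalue at least $1/2$. For any recorder, each scaled column has squared norm at most $d/n$. Hence $\|\Pi_{V_1}e_x\|^2\le2d/n$. ■

## VI. Related Work

The closest work is that of Mironov, Naor and Segev [10], who introduced sketching by two parties with no shared secret. They obtain sketches of about $\sqrt K$ bits for comparing sets of size $K$. The square root goes back to private-coin equality testing [11], [12]. Gavinsky, Ito and Wang [13] prove multiparty lower bounds for a parity problem without shared randomness. These papers do not treat heavy changes. We know of no earlier published bounds for our problem between the shared-secret and deterministic ones.

Deterministic point queries are studied in [3], [4]. The vector $e_x-\Pi_We_x$ in Lemma 6 is the classical witness for their quadratic lower bound, which [4] attributes to Gluskin. Subtracting a sparse approximation before answering point queries also appears in [4]. Hash tables at several scales were used for sparse recovery in [14], and our rule for intersecting intervals follows Lepski [15]. The source of the exponent $2s/(s+1)$ is the balance between this public approximation and the privately sampled tables.

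Reductions from streaming algorithms to linear sketches appear in [3], [16], [17], [18]. Lemma 4 follows the Fourier approach of [17], and its dimension bound is a form of Chang's lemma [19]. Jiang, Liu and Yu [18] give a reduction for integer streams of polynomial length. We need a statement about each recorder separately, so that the subspaces remain independent, and we therefore proved one directly.

## VII. Conclusion

The shared secret of the reversible sketch cannot be removed for free. Keeping both $k$-ary guarantees raises the memory from $k$ to $k^{2-1/s}$, up to logarithmic factors, for any one-pass recording algorithm. For fixed $s$ this still beats the quadratic cost of having no secret, but the advantage disappears once about $\log k$ sketches are combined.

Two questions remain open. For the $\ell_1$ guarantee alone, we have not shown that the exponent $2s/(s+1)$ is optimal beyond balanced linear sketches. We have also optimized memory only. Our recorders touch polynomially many counters in $k$ per packet, far more than the design of [1].
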